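# Infeasible Stationary Points of Every Morse Index Can Attract an Inexact Interior-Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which infeasible stationary points attract the interior-point algorithm of Curtis, Schenk, and Wächter when it is run with exact Hessians. We treat nondegenerate stationary points at which all of the inequalities, of which there is at least one, are violated and the Jacobian has corank one. We give an explicit condition on the objective gradient under which such a point attracts an open set of primal-dual starting points, provided that the relative residuals of the linear solves are small enough. With more than one constraint, a stability condition of Gauss–Newton type is also required. With one constraint, the attracting point can have any Morse index, and it can be a strict global maximizer of the violation of a feasible problem. The nonstrict form of the gradient condition is necessary for runs of exact, unmodified, full steps that approach the point regularly, in a sense defined below.

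**Key words.** interior-point methods, nonconvex optimization, infeasibility detection, saddle points, inertia-free methods, inexact linear system solvers

**AMS subject classifications.** 49M37, 65K05, 90C26, 90C30, 90C51

## 1. Introduction.

This paper concerns the behavior of an interior-point method on the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c_{\mathcal E}(x)=0,\quad c_{\mathcal I}(x)\ge0, \tag{1.1}$$

with $p$ equalities and $q$ inequalities, when the iterates do not reach the feasible set. The customary guarantee in that event is convergence to stationary points of the violation

$$V(x):=\tfrac12\|c_{\mathcal E}(x)\|^2+\tfrac12\|\max\{0,-c_{\mathcal I}(x)\}\|^2. \tag{1.2}$$

Curtis, Schenk, and Wächter [8] prove such a guarantee for a matrix-free line-search method, and their algorithm reports infeasibility when it finds such a point.

The report is informative if the point is a local minimizer of $V$, and one might expect other stationary points to be reached only by accident. The algorithm reduces a linear model of the infeasibility and enforces descent in a penalty function. Moreover, gradient descent with a small fixed step converges to strict saddle points only from a null set [12]. We therefore ask: *which infeasible stationary points attract the algorithm?*

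The answer is simplest for a single inequality $c(x)\ge0$. Let $\bar x$ be a nondegenerate critical point of $c$ with $c(\bar x)<0$. Let $\mu$ be the barrier parameter, and let $\psi$ be the constant in the tangential component condition of [8]. With exact Hessians and sufficiently accurate linear solves, $\bar x$ attracts an open set of primal-dual starting points whenever

$$\nabla f(\bar x)^T\nabla^2V(\bar x)\nabla f(\bar x)>0\qquad\text{or}\qquad\|\nabla f(\bar x)\|<\psi\mu. \tag{1.3}$$

No sign is imposed on the eigenvalues of $\nabla^2V(\bar x)$. Every such saddle point thus attracts for an open cone of objective gradients, whatever the parameter values. If $\psi>0$, every such maximizer attracts for small objective gradients. Theorem 3.2 proves this and extends it to several constraints, and Theorem 3.8 gives a converse.

The mechanism has three parts. As the slacks tend to zero, the barrier term drives the multipliers to infinity, and the Newton equations then hold $x$ near $\bar x$ regardless of its index. The decrease in the slacks conceals any increase in $V$ from the penalty function. Finally, the algorithm examines curvature along a single vector, and ignores it if that vector is short.

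Earlier failure results [5, 15, 16] concern iterations that stall because their steplengths vanish, typically at nonstationary points. Here every steplength equals one. Local analyses of infeasibility detection [1, 3, 9] prove fast convergence under second-order conditions of the kind that hold at minimizers. The curvature test we study originates in [2, 7], and other methods that avoid inertia computations appear in [6, 14]. Newton's method is well known not to distinguish among types of stationary points, but $\bar x$ does not solve the equations to which it is applied here. Our rescaling near a singular point follows the spirit of Griewank's starlike domains [10]; see also [11]. We know of no earlier criterion like (1.3), and of no earlier proof that a safeguarded method converges from an open set to a maximizer of the violation.

Our results do not contradict [8], which asserts only first-order stationarity. Its analysis also assumes bounded Hessian approximations. We use the exact Hessian, as its Algorithm 4.2 does, and this matrix is generally unbounded along our runs.

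Section 2 recalls the algorithm, and section 3 contains the analysis. Section 4 gives consequences and examples, and section 5 concludes.

*Notation.* Norms are Euclidean unless marked otherwise, $e$ is the vector of ones, and $\circ$ is the componentwise product. Superscripts $x$ and $s$ denote blocks of a vector. The index of a nondegenerate stationary point is the number of negative eigenvalues of the Hessian there. Conditions on empty matrices hold vacuously.

## 2. The interior-point algorithm.

We describe the inner iteration of [8, Algorithm 2.2] for a fixed $\mu>0$. Its slack scaling and slack reset go back to [4].

**2.1. Step computation.** Put $m=p+q$, $C=(c_{\mathcal E},c_{\mathcal I})$, $J=\nabla C^T$, and $E=[\,0\ \ I\,]^T\in\mathbb R^{m\times q}$. For $z=(x,s)$ with $s>0$, let $S=\operatorname{diag}(s)$ and

$$c(z)=C(x)-Es,\qquad A=[\,J\ \ {-ES}\,],\qquad\gamma=(\nabla f,-\mu e).$$

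Given multipliers $\lambda=(\lambda_{\mathcal E},\lambda_{\mathcal I})$, define

$$a=A^Tc,\qquad R=\gamma+A^T\lambda,\qquad W=\begin{bmatrix}W^x&0\\0&\Sigma\end{bmatrix}, \tag{2.1}$$

where $W^x=\nabla^2f+\sum_i\lambda^{(i)}\nabla^2C^{(i)}$. The block $\Sigma$ is either the primal choice $\mu I$ or the primal-dual choice $-S\operatorname{diag}(\lambda_{\mathcal I})=\mu I+\operatorname{diag}(R^s)$.

The normal step $v_k$ comes from the subproblem

$$\min_v\ \tfrac12\|c_k+A_kv\|^2\quad\text{s.t.}\quad\|v\|\le\omega\|a_k\|. \tag{2.2}$$

We consider two variants. In the first, $v_k$ always solves (2.2). In the second, it is always the Cauchy point, that is, the minimizer along $-a_k$ within the trust region.

A trial step $(d_k,\delta_k)$ is an approximate solution of the primal-dual system. Its residuals are

$$\rho_k=W_kd_k+A_k^T\delta_k+R_k,\qquad r_k=A_kd_k-A_kv_k. \tag{2.3}$$

Following [8, (4.3)], we suppose that a trial step is first examined once

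$$\|(\rho_k,r_k)\|\le\kappa'\|(R_k,A_kv_k)\|. \tag{2.4}$$

The solve is *exact* if both residuals vanish. The tangential step is $u_k=d_k-v_k$.

**2.2. Step acceptance.** Fix $\omega,\theta>0$, $\psi,\zeta\ge0$, and $\kappa,\epsilon_3,\sigma,\eta_1,\eta_2\in(0,1)$ with $\sigma<\epsilon_3$. Write $\Delta_k(d)=\|c_k\|-\|c_k+A_kd\|$. The dual residual condition is

$$\|\rho_k\|\le\kappa\min\{\|(R_k,A_kv_k)\|,\ \|(\gamma_{k-1}+A_{k-1}^T\lambda_k,\,A_{k-1}v_{k-1})\|\}, \tag{2.5}$$

with the second term omitted for $k=0$. The tangential component condition requires either

$$\|u_k\|\le\psi\|v_k\| \tag{2.6}$$

or both of

$$\tfrac12u_k^TW_ku_k\ge\theta\|u_k\|^2, \tag{2.7a}$$

$$(\gamma_k+W_kv_k)^Tu_k+\tfrac12u_k^TW_ku_k\le\zeta\|v_k\|. \tag{2.7b}$$

A step that meets these two conditions passes Termination Test 3 if

$$\Delta_k(d_k)\ge\epsilon_3\Delta_k(v_k)>0. \tag{2.8}$$

The update [8, (2.28)] then yields a penalty parameter $\pi_k\ge\pi_{k-1}>0$ for which

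$$\Delta m_k:=-\gamma_k^Td_k+\pi_k\Delta_k(d_k)\ge\max\{\tfrac12u_k^TW_ku_k,\theta\|u_k\|^2\}+\sigma\pi_k\Delta_k(v_k). \tag{2.9}$$

Termination Test 1 replaces (2.8) by (2.9) with $\pi_k=\pi_{k-1}$. Termination Test 2 updates only the multipliers and takes effect only when the other tests fail. The Hessian is modified only if (2.6) and (2.7a) both fail.

The line search backtracks along $(d_k^x,S_kd_k^s)$ on the function

$$\phi(z;\pi)=f(x)-\mu\sum_i\ln s^{(i)}+\pi\|c(z)\|.$$

It accepts the unit step if $d_k^s\ge-\eta_1e$ and $\phi(\cdot;\pi_k)$ decreases by at least $\eta_2\Delta m_k$. After a unit step, the rule in [8, section 4.1] gives $\lambda_{k+1}=\lambda_k+\delta_k$. Finally, $s_{k+1}$ is replaced by $\max\{s_{k+1},c_{\mathcal I}(x_{k+1})\}$.

We call an iteration a *Newton iteration* if a step computed with the unmodified Hessian passes Test 1 or 3 and the unit step is accepted. We study the inner iteration with its stopping tests removed. The full algorithm reduces $\mu$ only when $\|c_k\|_\infty<\mu$, and it reports infeasibility when $\|a_k\|$ is small but $\|c_k\|$ is not.

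## 3. Algorithm analysis.

Fix a point $\bar x$ and write $\bar z=(\bar x,0)$, $\bar c=C(\bar x)$, $\bar J=J(\bar x)$, and $g=\nabla f(\bar x)$. Let

$$Q=\sum_i\bar c^{(i)}\nabla^2C^{(i)}(\bar x),\qquad H=\bar J^T\bar J+Q.$$

Let the columns of $Z$ and $Y$ be orthonormal bases of $\ker\bar J$ and of its orthogonal complement, respectively.

*Assumption* 3.1. The functions $f$ and $C$ are three times continuously differentiable, $q\ge1$, and

$$c_{\mathcal I}(\bar x)<0,\qquad\bar J^T\bar c=0,\qquad\operatorname{rank}\bar J=m-1.$$

The matrices $H$ and $Z^TQZ$ are nonsingular.

Near $\bar x$ we then have $V=\frac12\|C\|^2$, so $\bar x$ is an infeasible stationary point with $\nabla^2V(\bar x)=H$. The rank $m-1$ is the largest that stationarity permits, and $\ker\bar J^T$ is spanned by $\bar c$. Note that $Z^TH=Z^TQ$. Define

$$\hat g=ZZ^Tg,\qquad\hat\gamma=(\hat g,-\mu e),\qquad\beta=\frac{\omega\|\hat\gamma\|^2}{q\mu}>0,$$

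and the Schur complement

$$G=Y^THY-Y^THZ(Z^THZ)^{-1}Z^THY.$$

Let $B=\omega^{-1}I+Y^T\bar J^T\bar JY$ if (2.2) is solved exactly, and let $B=\omega^{-1}I$ if the Cauchy point is used.

We say that a sequence $\{(z_k,\lambda_k)\}$ with $s_k>0$ *approaches $\bar x$ regularly* if

$$z_k\to\bar z,\qquad R_k\to0,\qquad\|A_ka_k\|=o(\|a_k\|). \tag{3.1}$$

For $m=1$ the last condition follows from the first, since then $A_k\to0$.

### 3.1. A sufficient condition for attraction.

We state the main result first and prove it after five lemmas.

**THEOREM 3.2.** *Suppose that Assumption 3.1 holds, that*

$$0\prec G\prec2B, \tag{3.2}$$

*and that*

$$\hat g^TQ\hat g>0\qquad\text{or}\qquad\|\hat g\|<\psi\mu\sqrt q. \tag{3.3}$$

(a) *There exist $\kappa'>0$ and a nonempty open set of starting points $(z_0,\lambda_0)$ from which the following hold, for every $\pi_{-1}>0$ and every choice of trial steps satisfying (2.4).*

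- *All iterations are Newton iterations, and $\|c_k\|$ decreases strictly.*
- *The iterates approach $\bar x$ regularly.*
- *Both $\|z_k-\bar z\|$ and $\|a_k\|$ lie between positive multiples of $1/(k+1)$.*

(b) *With exact solves, these conclusions hold on an open set whose projection onto the $x$-space contains*

$$\{\bar x+t\xi:\ 0<t<\varrho',\ \|\xi-\xi^*\|<\varrho'\}$$

*for some $\varrho'>0$ and $\xi^*\in\mathbb R^n$. If $m=1$, then $\xi^*=-H^{-1}g$. If in addition $g=0$, the projection contains a neighborhood of $\bar x$.*

Condition (3.2) is void for $m=1$. Otherwise it is the usual local stability condition for a regularized Gauss–Newton or gradient iteration (cf. [13, section 10.3]), imposed only transversally to $\ker\bar J$. Under (3.2) the index of $\bar x$ equals that of $Z^TQZ$, on which no restriction is placed.

The proof uses rescaled coordinates. Whenever $\bar c^T\lambda>0$, we can write uniquely

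$$\lambda=\bar c/t+\ell,\qquad x=\bar x+t\xi,\qquad s=t\varsigma,\qquad\text{with }t>0,\ \ell\perp\bar c. \tag{3.4}$$

Put $\chi=(\xi,\varsigma,\ell)$ and

$$h=Y^Ta^x/t,\qquad\epsilon=t+\|R\|+\|h\|.$$

The lemmas use only Assumption 3.1 unless stated otherwise, and their estimates are asserted for sufficiently small $\epsilon$. Constants in $O(\cdot)$ depend on the problem and the algorithmic parameters, but not on $\kappa'$ or the penalty parameter. We omit the iteration index.

**LEMMA 3.3.** *There is a point $\chi^*=(\xi^*,\varsigma^*,\ell^*)$ with $\varsigma^*\circ\bar c_{\mathcal I}=-\mu e$ such that, on the open set*

$$\mathcal D=\{(z,\lambda):\ \bar c^T\lambda>0,\ \|\chi-\chi^*\|<\tfrac12\min_i\varsigma^{*(i)}\},$$

*we have, with $\bar A=[\,\bar J\ \ 0\,]$,*

$$\chi=\chi^*+O(\epsilon),\quad a=-t\hat\gamma+O(t\epsilon),\quad A=\bar A+O(t),\quad tW^x=Q+O(t). \tag{3.5}$$

*For every small $t>0$, the set $\mathcal D$ contains a point with that value of $t$ at which $R=0$ and $h=0$.*

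*Proof.* We have

$$\begin{aligned}
R^x&=\nabla f(x)+J(x)^T\bar c/t+J(x)^T\ell,\\
R^s&=-\mu e-\varsigma\circ(\bar c_{\mathcal I}+t\ell_{\mathcal I}),\\
a^x/t&=\nabla V(x)/t-J(x)^TE\varsigma.
\end{aligned} \tag{3.6}$$

Near $\bar x$, the functions $J(\cdot)^T\bar c$ and $\nabla V$ are twice continuously differentiable, and both vanish at $\bar x$. Hence $F(t,\chi):=(R^x,R^s,h)$ extends in a continuously differentiable way to $t=0$, with

$$F(0,\chi)=\big(g+Q\xi+\bar J^T\ell,\ \ -\mu e-\varsigma\circ\bar c_{\mathcal I},\ \ Y^T(H\xi-\bar J^TE\varsigma)\big).$$

This is an affine map between spaces of dimension $n+q+m-1$. A vector in the kernel of its linear part has $\varsigma=0$, $Y^TH\xi=0$, and $Z^TH\xi=Z^TQ\xi=0$. Thus $\xi=0$, and then $\bar J^T\ell=0$ and $\ell\perp\bar c$ give $\ell=0$. So $F(0,\cdot)$ has a unique zero $\chi^*$.

On $\mathcal D$ we have $F(0,\chi)=F(t,\chi)+O(t)=O(\epsilon)$, which is the first estimate. The second follows from $Y^Ta^x=th$ and

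$$Z^Ta^x/t=Z^TQ\xi+O(t)=-Z^Tg+O(\epsilon),\qquad a^s/t=-\varsigma\circ\bar c_{\mathcal I}+O(t)=\mu e+O(\epsilon).$$

The remaining estimates are immediate from (3.4). The final assertion follows from the implicit function theorem applied to $F$ at $(0,\chi^*)$. ∎

The next lemma identifies the normal step.

**LEMMA 3.4.** *On $\mathcal D$,*

$$v=\omega t\hat\gamma+O(t\epsilon),\qquad Y^Tv^x=-tB^{-1}h+O(t^2+t\epsilon^2), \tag{3.7}$$

$$Av=O(t\epsilon),\qquad\Delta(v)=q\mu\beta t^2/\|\bar c\|+O(t^2\epsilon). \tag{3.8}$$

*Proof.* Since $\bar A\hat\gamma=0$ and $\hat\gamma\neq0$, (3.5) gives $\|Aa\|=O(\epsilon\|a\|)$. The Cauchy point therefore lies on the trust-region boundary. It equals $-\omega a$ and satisfies (3.7).

A solution of (2.2) satisfies $(A^TA+\nu I)v=-a$ for some $\nu\ge0$, with $\|v\|=\omega\|a\|$ if $\nu>0$ [13, Theorem 4.1]. As $v=O(t)$,

$$(\bar A^T\bar A+\nu I)v=-a+O(t^2). \tag{3.9}$$

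Let $\Pi$ be the orthogonal projector onto $\ker\bar A$. Then $\nu\Pi v=t\hat\gamma+O(t\epsilon)$, so $\nu>0$ and

$$(1-O(\epsilon))\|a\|\le\nu\|v\|\le\|a\|.$$

It follows that $\nu=1/\omega+O(\epsilon)$ and $\Pi v=\omega t\hat\gamma+O(t\epsilon)$. The remaining component of (3.9) reads

$$(Y^T\bar J^T\bar JY+\nu I)Y^Tv^x=-th+O(t^2),$$

which completes (3.7).

In both variants, (3.8) follows from (3.5), (3.7), and the identity $\|c\|^2-\|c+Av\|^2=-2a^Tv-\|Av\|^2$. ∎

Now consider any trial step with

$$\|\rho\|+\|r\|/t\le\epsilon. \tag{3.10}$$

Write $d^x=t\hat d$ and $\delta=b\bar c/t+\hat\delta$ with $\hat\delta\perp\bar c$, and put

$$\iota=\frac{\|R^s\|+\|\rho\|}{t}+\frac{\|r\|}{t^2},\qquad\epsilon'=t(1+\iota)+\|R\|+\epsilon^2.$$

When $\epsilon$ and $\iota$ are small, the step acts mainly on the slacks, as we show next.

**LEMMA 3.5.** *On $\mathcal D$ the primal-dual matrix is nonsingular, and (3.10) implies*

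$$(\hat d,d^s,b,\hat\delta)=O(\epsilon), \tag{3.11}$$

$$d^s=-\beta te+O(t(\epsilon+\iota)),\qquad b=\beta t+O(t(\epsilon+\iota)), \tag{3.12}$$

$$Y^TH\hat d=-GB^{-1}h+O(\epsilon'). \tag{3.13}$$

*Proof.* Let $N=\|(\hat d,d^s,b,\hat\delta)\|$. By Lemma 3.3, the equations (2.3) become

$$Q\hat d+bQ\xi^*+\bar J^T\hat\delta=\rho^x-R^x+O(\epsilon N), \tag{3.14a}$$

$$\mu(d^s+be)=\rho^s-R^s+O\big(\epsilon(\|d^s\|+|b|)+tN\big), \tag{3.14b}$$

$$\bar J\hat d-E(\varsigma^*\circ d^s)=(Av+r)/t+O(\epsilon N). \tag{3.14c}$$

The left-hand sides define a fixed linear map, which we claim is injective. For a vector in its kernel, the second block gives $d^s=-be$. The inner product of the third block with $\bar c$ gives $\mu e^Td^s=0$. Hence $b=0$ and $d^s=0$. Then $\hat d\in\ker\bar J$ and $Z^TQ\hat d=0$, so $\hat d=0$, and finally $\hat\delta=0$.

The terms of size $O(\epsilon N)$ can therefore be absorbed. Applied to the homogeneous system, this proves nonsingularity. Together with (3.8) and (3.10), it proves (3.11).

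Next, the inner product of $Ad=Av+r$ with $c$ gives $a^Td=a^Tv+O(\|r\|)$. Substituting (3.5), (3.7), and $d^x=O(t\epsilon)$, and dividing by $t$, we obtain

$$\mu e^Td^s=-q\mu\beta t+O\big(t(\epsilon+\iota)+\epsilon\|d^s\|\big).$$

Also, (3.14b) gives

$$d^s+be=O\big(t(\epsilon+\iota)+\epsilon(\|d^s\|+|b|)\big).$$

The map $(d^s,b)\mapsto(e^Td^s,\,d^s+be)$ is invertible. These two relations thus yield first $\|d^s\|+|b|=O(t(1+\iota))$ and then (3.12).

Multiplying (3.14a) by $Z^T$ now shows that $Z^TH\hat d=O(\epsilon')$. Since $Av=\bar Jv^x+O(t^2)$ and $\bar JY$ is injective, (3.14c) and (3.7) show that $Y^T\hat d=-B^{-1}h+O(\epsilon')$. The identity

$$Y^TH\hat d=GY^T\hat d+Y^THZ(Z^THZ)^{-1}Z^TH\hat d$$

gives (3.13). ∎

We mark quantities at the point $(x+d^x,\,s+Sd^s,\,\lambda+\delta)$ with the subscript $+$.

**LEMMA 3.6.** *On $\mathcal D$, condition (3.10) implies $t_+=t/(1+b)$, $\chi_+=\chi^*+O(\epsilon)$, and*

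$$R_+=\rho+O(\epsilon^2),\qquad R_+^s=\rho^s+O(\epsilon t(1+\iota)),\qquad h_+=(I-GB^{-1})h+O(\epsilon'). \tag{3.15}$$

*Proof.* The formula for $t_+$ follows from (3.4), as do

$$\xi_+=(1+b)(\xi+\hat d),\qquad\varsigma_+=(1+b)\,\varsigma\circ(e+d^s),\qquad\ell_+=\ell+\hat\delta.$$

With (3.5) and (3.11), these give the estimate for $\chi_+$.

Taylor's theorem and (2.3) yield

$$R_+^x=\rho^x+O\big(\|d^x\|^2/t+\|d^x\|\|\delta\|\big)=\rho^x+O(\epsilon^2),$$

because $d^x=O(t\epsilon)$ and $\delta=O(\epsilon/t)$. Direct expansion yields

$$R_+^s=\rho^s-\big(\Sigma+S\operatorname{diag}(\lambda_{\mathcal I})\big)d^s-d^s\circ S\delta_{\mathcal I}=\rho^s+O(\epsilon\|d^s\|).$$

Since $d^s$ is both $O(\epsilon)$ and $O(t(1+\iota))$, the first two relations in (3.15) hold.

Finally, $a^x=\nabla V(x)-J(x)^TEs$ implies

$$a_+^x=a^x+tH\hat d+O(t\|d^x\|+t\|d^s\|).$$

Hence $h_+=(1+b)(h+Y^TH\hat d)+O(\epsilon')$, and (3.11) and (3.13) finish the proof. ∎

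The signs of the eigenvalues of $Z^TQZ$ have played no role so far. The next lemma shows how little of that matrix the termination tests observe.

**LEMMA 3.7.** *On $\mathcal D$, suppose that (3.10) holds and that $\epsilon+\iota$ is sufficiently small. Then*

$$\frac{\|u\|}{\|v\|}=\frac{\|\hat g\|}{\mu\sqrt q}+O(\epsilon+\iota),\qquad u^TWu=\omega^2t\,\big(\hat g^TQ\hat g+O(\epsilon)\big). \tag{3.16}$$

*If (3.3) and (2.5) also hold, then the iteration is a Newton iteration, the slack reset is inactive, and $\|c_+\|<\|c\|$.*

*Proof.* We have $\beta-\omega\mu=\omega\|\hat g\|^2/(q\mu)$. Lemmas 3.4 and 3.5 therefore give

$$u^x=-\omega t\hat g+O(t\epsilon),\qquad u^s=-\omega t\,\frac{\|\hat g\|^2}{q\mu}\,e+O(t(\epsilon+\iota)).$$

The leading part of $u$ has norm $\omega t\|\hat\gamma\|\|\hat g\|/(\mu\sqrt q)$. Together with (3.7) and $tW^x=Q+O(t)$, this proves (3.16).

Assume (3.3) and (2.5). If $\|\hat g\|<\psi\mu\sqrt q$, then (2.6) holds. Suppose instead that $\hat g^TQ\hat g>0$. Then (2.7a) holds because $\|u\|^2=O(t^2)$. By (2.3), the left-hand side of (2.7b) equals

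$$\rho^Tu-(\lambda+\delta)^Tr-\tfrac12u^TWu=-\tfrac12\omega^2t\,\hat g^TQ\hat g+O(t(\epsilon+\iota))<0,$$

so (2.7b) holds too. In either case, $|\Delta(d)-\Delta(v)|\le\|r\|\le\iota t^2$ and (3.8) give (2.8). Thus Test 3 is passed, and (2.9) holds for the resulting penalty parameter $\pi$.

By (2.9) and (3.8), $\Delta m$ is at least a positive multiple of $\pi t^2$. In particular,

$$\pi\Delta(d)>\gamma^Td=q\mu\beta t+O(t(\epsilon+\iota)).$$

As $\Delta(d)=O(t^2)$, it follows that $1/\pi=O(t)$. The function $c$ is linear in $s$, so Taylor's theorem gives

$$\begin{aligned}
\phi(z_+;\pi)-\phi(z;\pi)&\le-\Delta m+O(\|d\|^2+\pi\|d^x\|^2)\\
&\le-\Delta m+O(\pi t^2\epsilon)\le-(1-O(\epsilon))\Delta m.
\end{aligned}$$

Since also $d^s=O(t)$, the unit step is accepted. The reset is inactive because $c_{\mathcal I}(x_+)<0<s_+$. Finally, $\|c_+\|\le\|c\|-\Delta(d)+O(t^2\epsilon^2)<\|c\|$. ∎

It remains to construct invariant sets on which these lemmas apply.

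*Proof of Theorem* 3.2. Let $\|h\|_*=\|B^{-1/2}h\|$ and $\vartheta=\|I-B^{-1/2}GB^{-1/2}\|$, with $\vartheta=0$ if $m=1$. By (3.2) we have $\vartheta<1$, and

$$\|(I-GB^{-1})h\|_*\le\vartheta\|h\|_*.$$

(a) For $K_1,K_2\ge1$ and $\bar t>0$, let

$$\mathcal N=\{(z,\lambda)\in\mathcal D:\ t<\bar t,\ \ \|h\|_*<K_1t,\ \ \|R\|<K_2t^2\}.$$

This set is open, and it is nonempty by Lemma 3.3.

Whatever the values of $K_1$ and $K_2$, the following statements hold on $\mathcal N$ once $\bar t$ and $\kappa'$ are small enough. First, $\|R\|\le t$, so $\epsilon=O(K_1t)$. By (2.4) and (3.8),

$$\|(\rho,r)\|=O\big(\kappa'(K_1+K_2)t^2\big). \tag{3.17}$$

Thus $\epsilon$, $\iota$, and $\|(\rho,r)\|/t^2$ are as small as we wish. In particular, (3.10) holds, $\|\rho\|\le t^2$, and $\epsilon'\le4t$. Lemma 3.6 then provides a constant $K_0\ge1$, independent of $K_1$ and $K_2$, with

$$\|h_+\|_*\le(\vartheta K_1+K_0)t,\qquad\|R_+\|\le K_0K_1^2t^2.$$

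Moreover, (3.12) gives

$$\frac\beta2\le\frac1{t_+}-\frac1t=\frac bt\le2\beta. \tag{3.18}$$

Fix $K_1>K_0/(1-\vartheta)$, then $K_2>K_0K_1^2$, and then take $\bar t$ and $\kappa'$ small. Since $t_+<t\le(1+2\beta\bar t)t_+$ and $\chi_+=\chi^*+O(\epsilon)$, the new point lies in $\mathcal N$.

We now argue by induction on $k$. We have $\|A_jv_j\|\ge\Delta_j(v_j)$ for $j\le k$, and the $t_j$ decrease. By (3.8), the right-hand side of (2.5) is therefore at least a fixed positive multiple of $t_k^2$. Hence (3.17) implies (2.5) for small $\kappa'$. By Lemma 3.7, iteration $k$ is a Newton iteration that decreases $\|c\|$, and the next iterate is the point of $\mathcal N$ just described.

By (3.18), $t_k$ lies between positive multiples of $1/(k+1)$. Both $\|z_k-\bar z\|$ and $\|a_k\|$ are comparable to $t_k$. Since $\epsilon_k\to0$ and $\|A_ka_k\|=O(\epsilon_k\|a_k\|)$, the approach is regular.

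(b) With exact solves, (2.5) and (3.10) hold trivially. For small $\varrho>0$, let

$$\mathcal N'=\{(z,\lambda)\in\mathcal D:\ t<\varrho^2,\ \ \|h\|_*<\varrho,\ \ \|R\|<\varrho^{3/2},\ \ \|R^s\|<\varrho^{1/2}t\}.$$

On this set $\epsilon=O(\varrho)$, $\iota<\varrho^{1/2}$, and $\epsilon'=O(\varrho^{3/2})$. Hence (3.18) holds, and (3.15) gives

$$R_+=O(\varrho^2),\qquad R_+^s=O(\varrho t),\qquad\|h_+\|_*\le\vartheta\varrho+O(\varrho^{3/2}).$$

So $\mathcal N'$ is invariant, and Lemma 3.7 and the rate estimates apply as before.

Let $\bar\epsilon=\limsup_k\epsilon_k$. Taking upper limits in (3.15) and using $\vartheta<1$ gives $\bar\epsilon=O(\bar\epsilon^2)$. As $\bar\epsilon=O(\varrho)$, we conclude that $\bar\epsilon=0$, so the approach is regular.

Finally, take $x=\bar x+t\xi$, $\lambda=\bar c/t+\ell^*$, and $s^{(i)}=-\mu/\lambda_{\mathcal I}^{(i)}$. Then $R^s=0$, $\varsigma=\varsigma^*+O(t)$, and $\|R\|+\|h\|=O(t+\|\xi-\xi^*\|)$. This point lies in $\mathcal N'$ when $t$ and $\|\xi-\xi^*\|$ are small enough. If $m=1$, then $\bar J=0$ and $Q=H$, so $F(0,\chi^*)=0$ gives $\xi^*=-H^{-1}g$. ∎

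If $\|\bar c\|_\infty>\mu$, the open sets can be chosen so that $\|c_k\|_\infty>\mu$ for all $k$. The full algorithm then never reduces $\mu$. Given enough iterations, it reports infeasibility for any positive tolerance on $\|a_k\|$.

### 3.2. Necessity and the role of inertia.

The next theorem shows that (3.3) is sharp for regular Newton runs, apart from its boundary cases. It also shows that an inertia check would interrupt the runs of Theorem 3.2 whenever $\bar x$ is not a minimizer.

**THEOREM 3.8.** *Suppose that Assumption 3.1 holds and that $\{(z_k,\lambda_k)\}$ approaches $\bar x$ regularly.*

(a) *If the sequence is generated with exact solves and all but finitely many iterations are Newton iterations, then $\hat g^TQ\hat g\ge0$ or $\|\hat g\|\le\psi\mu\sqrt q$.*

(b) *If $Z^TQZ$ has a negative eigenvalue, then for all large $k$ the unmodified $W_k$ has a direction of negative curvature in $\ker A_k$.*

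*Proof.* We first show that the sequence enters $\mathcal D$ and that $\epsilon_k\to0$. We omit the index $k$.

From $R^s\to0$ and $s\to0$, every component of $\lambda_{\mathcal I}$ tends to $-\infty$. The vector $J^T\lambda=R^x-\nabla f$ is bounded. Hence every limit point of $\lambda/\|\lambda\|$ lies in $\ker\bar J^T$, and by its sign it equals $\bar c/\|\bar c\|$. So the coordinates (3.4) are eventually defined, with $t\to0$ and $t\ell\to0$. By (3.6), $\varsigma\to\varsigma^*$.

Let $M=1+\|\xi\|+\|\ell\|$. Since $t\xi\to0$, (3.6) gives $F(t,\chi)=F(0,\chi)+o(M)$, and we also have $\|a\|/t=O(M)$. The last condition in (3.1) and $A\to\bar A$ imply $\bar JYh=\bar Aa/t=o(M)$. Thus $F(0,\chi)=o(M)$, and so $\chi-\chi^*=o(M)$. This forces $M$ to be bounded, whence $\chi\to\chi^*$ and $\epsilon\to0$.

(a) The slack reset is eventually inactive, and $\iota_k=\|R_k^s\|/t_k$. Lemma 3.6 gives $\iota_{k+1}=O(\epsilon_k(1+\iota_k))$, so $\iota_k\to0$ and (3.16) applies. If $\hat g^TQ\hat g<0$ and $\|\hat g\|>\psi\mu\sqrt q$, then (2.6) and (2.7a) both fail for all large $k$. Neither Test 1 nor Test 3 can then be passed, a contradiction.

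(b) Choose $w\in\ker\bar J$ with $w^TQw<0$, and seek $u=(w+Yy,\,\alpha e)\in\ker A$ with $y\in\mathbb R^{m-1}$ and $\alpha\in\mathbb R$. Let $P$ be the orthogonal projector onto $\bar c^\perp$. Since $\bar c^T\lambda\ne0$, the equation $Au=0$ is equivalent to

$$PAu=0,\qquad\lambda^TAu=(R-\gamma)^Tu=0.$$

This is a square linear system in $(y,\alpha)$. Its coefficients converge to those of the nonsingular system

$$\bar JYy=0,\qquad q\mu\alpha=g^T(w+Yy).$$

Hence solutions exist for large $k$, with $y\to0$ and $\alpha$ bounded. By (3.5), $t\,u^TWu\to w^TQw<0$. ∎

## 4. Consequences and model problems.

The hypotheses of Theorem 3.2 are stable under small $C^2$ perturbations of the $C^3$ data. Indeed, the stationary point persists because $H$ is nonsingular. At the perturbed point the Jacobian has rank at least $m-1$ by continuity and at most $m-1$ by stationarity. All remaining conditions are open.

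In high dimensions, (3.3) is also typical at well-conditioned saddle points of low index.

**COROLLARY 4.1.** *Fix constraints satisfying Assumption 3.1 and (3.2), and suppose that $Q_Z=Z^TQZ$ has positive trace. Let $f(x)=g^Tx$, where $g$ is a standard Gaussian vector. Then the conclusions of Theorem 3.2 hold with probability at least*

$$1-2\|Q_Z\|_F^2/(\operatorname{tr}Q_Z)^2.$$

*Proof.* The variable $\hat g^TQ\hat g$ has mean $\operatorname{tr}Q_Z$ and variance $2\|Q_Z\|_F^2$. Apply Chebyshev's inequality. ∎

If the index and condition number of $Q_Z$ remain bounded as $n-m$ grows, this probability is $1-O(1/(n-m))$.

Both of the following problems are feasible and satisfy the linear independence constraint qualification at every feasible point. In neither does $V$ have an infeasible local minimizer.

*Example* 4.2. For $n\ge2$, consider

$$\min\ f(x)\quad\text{s.t.}\quad\|x\|^2-1\ge0.$$

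The only infeasible stationary point is the origin, which is the strict global maximizer of $V$. By Theorem 3.2 it attracts an open set whenever $\|\nabla f(0)\|<\psi\mu$. With the values $\psi=\mu=0.1$ of [8, Table 4.1], this includes $f(x)=\frac12\|x-y\|^2$ for all $\|y\|<0.01$.

Take $f=0$, $\psi>0$, $\Sigma=\mu$, and exact solves. By Theorem 3.2(b), every $x_0$ near the origin is attracted to it for suitable $s_0$ and $\lambda_0=-\mu/s_0$.

Suppose instead that a nonnegative multiple of the identity is added to $W$ to make it positive definite on $\ker A$. The slack block $\Sigma'$ is then positive. The $x$-block is $\nu I$ with $\nu>0$, because $\ker A$ contains $(w,0)$ for all $w\perp x$. With $\lambda_+=\lambda+\delta$, the step satisfies

$$\nu d^x=-2\lambda_+x,\qquad\Sigma'd^s=\mu+s\lambda_+,\qquad2x^Td^x-sd^s=Av\ge0.$$

The last inequality holds because $c\le0$ and $|c+Av|\le|c|$. These relations exclude $\lambda_+\ge0$, so $x^Td^x\ge0$ and $\|x_k\|$ never decreases. Thus, with inertia correction, the origin attracts no $x_0\ne0$.

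*Example* 4.3. Consider

$$\min\ \tfrac12\|x-y\|^2\quad\text{s.t.}\quad x^{(3)}-1=0,\qquad(x^{(2)})^2-(x^{(1)})^2-x^{(3)}\ge0.$$

The only infeasible stationary point is $\bar x=(0,0,\frac12)$. There

$$\bar c=(-\tfrac12,-\tfrac12),\qquad Q=\operatorname{diag}(1,-1,0),\qquad H=\operatorname{diag}(1,-1,2),\qquad G=2.$$

If (2.2) is solved exactly, then $B=2+1/\omega$, so (3.2) holds. Since $\hat g=-(y^{(1)},y^{(2)},0)$, this saddle point attracts an open set whenever $|y^{(1)}|>|y^{(2)}|$. This is true for every $\mu>0$ and all values of the parameters in section 2.2.

## 5. Conclusion and final remarks.

Under Assumption 3.1 and condition (3.2), regular Newton convergence of the exact-Hessian algorithm to an infeasible stationary point is governed by two numbers, $\hat g^TQ\hat g$ and $\|\hat g\|/(\mu\sqrt q)$. The point need not minimize the violation. Setting $\psi=0$ excludes such convergence, with exact solves, to maximizers at which $\hat g\ne0$. Example 4.3 shows that no choice of the parameters excludes saddle points.

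Measuring curvature along the whole step would not reveal the difficulty either. On the runs of Theorem 3.2(a) we have $d_k^x=O(t_k^2)$, so $d_k^TW_kd_k/\|d_k\|^2\to\mu>0$. It is therefore worth checking $V$ for negative curvature before infeasibility is reported. Such a check requires only matrix-vector products.

The analysis has several limits. It does not cover inequalities that are satisfied at $\bar x$, or Jacobians of corank greater than one. The tolerance $\kappa'$ and the open sets depend on the problem, and we make no claim about the default initialization of any software. We have also left open whether bounded positive definite Hessian approximations avoid these points for generic problems.

## REFERENCES

[1] J. V. Burke, F. E. Curtis, and H. Wang, *A sequential quadratic optimization algorithm with rapid infeasibility detection*, SIAM J. Optim., 24 (2014), pp. 839–872.

[2] R. H. Byrd, F. E. Curtis, and J. Nocedal, *An inexact Newton method for nonconvex equality constrained optimization*, Math. Program., 122 (2010), pp. 273–299.

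[3] R. H. Byrd, F. E. Curtis, and J. Nocedal, *Infeasibility detection and SQP methods for nonlinear optimization*, SIAM J. Optim., 20 (2010), pp. 2281–2299.

[4] R. H. Byrd, J.-Ch. Gilbert, and J. Nocedal, *A trust region method based on interior point techniques for nonlinear programming*, Math. Program., 89 (2000), pp. 149–185.

[5] R. H. Byrd, M. Marazzi, and J. Nocedal, *On the convergence of Newton iterations to non-stationary points*, Math. Program., 99 (2004), pp. 127–148.

[6] N.-Y. Chiang and V. M. Zavala, *An inertia-free filter line-search algorithm for large-scale nonlinear programming*, Comput. Optim. Appl., 64 (2016), pp. 327–354.

[7] F. E. Curtis, J. Nocedal, and A. Wächter, *A matrix-free algorithm for equality constrained optimization problems with rank-deficient Jacobians*, SIAM J. Optim., 20 (2009), pp. 1224–1249.

[8] F. E. Curtis, O. Schenk, and A. Wächter, *An interior-point algorithm for large-scale nonlinear optimization with inexact step computations*, SIAM J. Sci. Comput., 32 (2010), pp. 3447–3475.

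[9] Y.-H. Dai, X.-W. Liu, and J. Sun, *A primal-dual interior-point method capable of rapidly detecting infeasibility for nonlinear programs*, arXiv:1807.02900, 2018.

[10] A. Griewank, *Starlike domains of convergence for Newton's method at singularities*, Numer. Math., 35 (1980), pp. 95–111.

[11] A. F. Izmailov, A. S. Kurennoy, and M. V. Solodov, *Critical solutions of nonlinear equations: Local attraction for Newton-type methods*, Math. Program., 167 (2018), pp. 355–379.

[12] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, *First-order methods almost always avoid strict saddle points*, Math. Program., 176 (2019), pp. 311–337.

[13] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd ed., Springer, New York, 2006.

[14] O. Smee and F. Roosta, *Primal-dual inexact Newton-MR for nonconvex optimization with equality constraints*, arXiv:2609.09683, 2026.

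[15] G. Sporre and A. Forsgren, *Relations between Divergence of Multipliers and Convergence to Infeasible Points in Primal-Dual Interior Methods for Nonconvex Nonlinear Programming*, Report TRITA-MAT-2002-OS7, Royal Institute of Technology, Stockholm, 2002.

[16] A. Wächter and L. T. Biegler, *Failure of global convergence for a class of interior point methods for nonlinear programming*, Math. Program., 88 (2000), pp. 565–574.
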